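# The Solution Mismatch of a Twin Model Bounds Its Gradient Error Across Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The twin model method of Chen and Wang fits a conservation law to one space-time solution of a gray-box simulator, then uses the adjoint of the fitted law in place of the unavailable true adjoint. Training controls the solution mismatch, whereas optimization needs the gradient. This article proves that the first controls the second for scalar laws in one space dimension, with any nonlinear analytic flux and with the control acting on the initial data. On an open set of controls of full measure, the gradient error is at most a constant times a power of the mismatch. The solution may contain shocks, contact discontinuities and their interactions. The bound is uniform over all twin fluxes with a given Lipschitz constant, with or without viscosity, so it holds even when the derivative of the twin's flux does not converge. The proof uses two martingales that every twin has because of its invariance under translations of space and time.

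**Notations**

- $c\in\mathcal C\subset\mathbb R^d$: the control,
- $F,\tilde F$: the gray-box flux and the twin flux,
- $u,\tilde u$: their solutions, with potentials $\varphi,\tilde\varphi$,
- $\nu$: the viscosity of the twin,
- $\xi,\tilde\xi$: the two objectives,
- $\mathcal M$: the solution mismatch,
- $z=(t,x)$: a space-time point,
- $k$: a value of the solution, called a level,
- $\ell_k$: the tangent line of $F$ at $k$.

## 1. Motivation

A gray-box simulator returns its whole solution but hides its flux and has no adjoint. Chen and Wang [1] train an adjoint-enabled twin to reproduce that solution, and report accurate gradients for several flows. One of them is governed by the Buckley–Leverett equation, whose flux is not convex.

Their theoretical justification infers $F'$ from the solution before a shock forms. This leaves two gaps.

Firstly, a small mismatch does not force $\tilde F'$ to be close to $F'$. For
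$$\tilde F(k)=F(k)+\varepsilon\sin(k/\varepsilon),\tag{1.1}$$
the mismatch tends to zero with $\varepsilon$, while the error in $\tilde F'$, the coefficient of the adjoint equation, keeps amplitude one. Wavy fitted derivatives are in fact observed in [1].

Secondly, a shock of a nonconvex law can emit characteristics. The one-sided Lipschitz condition behind the usual stability theory for adjoints then fails, even when $\tilde F=F$.

This article shows that the twin's gradient is accurate despite both difficulties.

## 2. Problem Formulation

Let $\mathcal C$ be open and $\mathbb T=\mathbb R/\mathbb Z$. The gray box returns the entropy solution of
$$u_t+F(u)_x=0,\qquad u(0,x)=u_0(x,c),\qquad (t,x)\in[0,T]\times\mathbb T .\tag{2.1}$$
We assume the following throughout.

- **(A1)** $F$ is real analytic and not affine on an open interval containing the values of $u_0$.
- **(A2)** $u_0$ is subanalytic and locally Lipschitz, $\nabla_cu_0$ is continuous, and $\partial u_0/\partial c_1>0$. For almost every $c$, the function $u_0(\cdot,c)$ is constant on no interval.

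After a linear change of the controls, (A2) holds when $c$ lists the coefficients of a trigonometric polynomial or of a periodic continuous spline. The objective is
$$\xi(c)=\int_0^T\!\!\int_{\mathbb T}f(t,x,u,c)\,dx\,dt+\int_{\mathbb T}g(x,u(T,x),c)\,dx,\qquad f,g\in C^2 .$$

Fix $L>0$. A *twin* is any pair $(\tilde F,\nu)$ with $\operatorname{Lip}\tilde F\le L$ and $0\le\nu\le1$. It solves
$$\tilde u_t+\tilde F(\tilde u)_x=\nu\tilde u_{xx},\qquad \tilde u(0,x)=u_0(x,c),$$
in the entropy sense if $\nu=0$. Its objective $\tilde\xi$ is defined like $\xi$, and its mismatch is
$$\mathcal M=\int_0^T\!\!\int_{\mathbb T}(\tilde u-u)^2\,dx\,dt .$$
By $L^1$ contraction, $\tilde\xi$ is locally Lipschitz. We write $\nabla\tilde\xi(c)$ for any element of its Clarke subdifferential. For smooth $\tilde F$ and $\nu>0$, this is the gradient returned by the adjoint method.

## 3. Literature Review

### 3.1 Inference of the Equation

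Holden, Priuli and Risebro [2] reconstruct scalar fluxes from observed solutions. Duan, Jiang, Liu and Peng [3] treat $2\times2$ systems. He, Zhao and Zhong [4] study what one trajectory reveals about a differential operator. These works estimate the equation rather than the derivative of an objective. In operator learning, accurate sensitivities are often obtained by training on Jacobians supplied by the solver [5], which a gray box does not provide.

### 3.2 Adjoints in the Presence of Shocks

For convex fluxes, Bouchut and James [6] and Ulbrich [7] developed the sensitivity calculus, and Giles and Ulbrich [8] proved convergence of suitable discrete adjoints. The calculi for systems [9, 10] and for several space dimensions [11] concern solutions with a prescribed piecewise regular structure. I know of no earlier bound on the gradient error in terms of the mismatch alone after shocks form.

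For nonconvex Hamilton–Jacobi equations, Evans [12] used the adjoint of the viscous linearization to study how characteristics meet shocks. The backward diffusion used below is the probabilistic form of his method.

### 3.3 Structure of Entropy Solutions

Generic piecewise smoothness is due to Schaeffer [13] for convex fluxes and to Dafermos [14] for one inflection point. The structure of solutions for general fluxes is studied in [15, 16]. Our argument needs regularity jointly in $(t,x,c)$, so a proof of that is included.

We use subanalytic geometry [17, 18]. The way Whitney's condition is used to compare one-sided derivatives follows the projection formula of Bolte, Daniilidis, Lewis and Shiota [19].

## 4. Bound the Gradient Error by Using the Space-time Solution

### 4.1 The Estimate

**Theorem 1.** *There is an open set $\mathcal C_0\subset\mathcal C$ of full measure, depending only on $F$, $u_0$ and $T$, on which $\xi$ is $C^1$. For every compact $K\subset\mathcal C_0$ and every $L$, there are $C,\kappa>0$ such that every twin satisfies*
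$$|\nabla\tilde\xi(c)-\nabla\xi(c)|\le C\,\mathcal M(c)^{\kappa}\qquad\text{for all }c\in K .$$

The proof is in Appendix 7.1. The mismatch is measured only at the control $c$, so one gray-box run is enough. Nothing is assumed about $\tilde F''$, the twin's shocks, or the training algorithm.

### 4.2 Approach

Define the model error
$$\delta=\nu+\operatorname{osc}(\tilde F-F),$$
where the oscillation is taken over the range of $u_0(\cdot,c)$. A short argument gives $\delta\le C\mathcal M^{1/8}$. The main point is that this uniform information on the flux already determines the gradient.

**Theorem 2.** *With $\mathcal C_0$, $K$ and $L$ as above, there are $C,\kappa>0$ such that every twin satisfies $|\nabla\tilde\xi(c)-\nabla\xi(c)|\le C\delta^\kappa$ on $K$.*

The proof is in Appendix 7.2. Taking $\tilde F=F$ shows that viscous adjoint gradients converge at an algebraic rate for nonconvex fluxes.

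To describe the idea, let $\varphi$ be the viscosity solution of
$$\varphi_t+F(\varphi_x)=0,\qquad\varphi(0,x)=\int_0^xu_0,$$
so that $\varphi_x=u$. Define $\tilde\varphi$ likewise. The functions $\tilde\varphi_x$, $\tilde\varphi_t$ and $\tilde\varphi_c$ solve the same linear equation, so they are martingales along one backward diffusion. We cannot control its drift $\tilde F'(\tilde u)$. However, the first two martingales stay near the graph of $F$, and this constrains the diffusion enough to determine the third.

### 4.3 Regularity of the Gray-box Solution

Only the gray-box solution has to be regular. The following auxiliary result, proved in Appendix 7.3, provides what is needed.

**Theorem 3.** *Almost every control has a neighborhood $B$ such that $\varphi(t,x,c)$ is globally subanalytic on $[0,T]\times[0,1]\times B$. For almost every control, no $u(t,\cdot)$ is constant on an interval.*

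## 5. Example: the Buckley–Leverett Equation

The flux $F(u)=u^2/(1+2(1-u)^2)$ of [1] satisfies (A1), and the terminal objective $\int(u(1,x)-\frac12)^2dx$ used there has the required form. Parameterize the initial saturation by a periodic spline. Theorem 1 then covers every sigmoid expansion with slope at most $L$, whatever basis is selected. It also covers the oscillating twins (1.1). On $K$, the direction $-\nabla\tilde\xi$ decreases the true objective whenever $|\nabla\tilde\xi|>C\mathcal M^\kappa$.

Some controls must be excluded. If $u_0(\cdot,c)\equiv k$, every twin has zero mismatch, yet a smooth twin transports perturbations at the arbitrary speed $\tilde F'(k)$.

## 6. Conclusions

For scalar laws in one space dimension, the quantity minimized in training bounds the error of the adjoint gradient. The bound holds on any finite time interval, with any number of inflection points, and without recovering $F'$.

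The exponent comes from Łojasiewicz inequalities and is not explicit. Controls in the source term, which [1] also considers, are not covered. Neither are systems, higher dimensions or discretization errors.

## 7. Appendix

We enlarge $L$ so that it also bounds $|F'|$. We normalize $\tilde F-F$ to vanish at one value of $u_0$.

### 7.1 Theorem 1

By Theorem 2, it suffices to show $\delta\le C\mathcal M^{1/8}$. On a short interval $[0,t_1]$ the solution $u$ is given by characteristics. It is Lipschitz and subanalytic there, and $u(t,\cdot)$ has the same range as $u_0$.

Subtract the two weak formulations. For smooth $\chi$ supported in $(0,t_1)\times\mathbb T$,
$$\Big|\iint\big((\tilde F-F)(u)-\nu u_x\big)\chi_x\Big|\le C\sqrt{\mathcal M}\,\|\chi\|_{C^2}.$$

First let $\chi$ be a fixed time cutoff multiplied by the mollification of $u$ at scale $\rho$. We have $\int(\tilde F-F)(u)u_x\,dx=0$, and $u_x$ has bounded variation. Hence $\nu\le C(\rho+\sqrt{\mathcal M}/\rho)$, which gives $\nu\le C\mathcal M^{1/4}$.

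Next let $\chi_x$ be the difference of two bumps of unit mass and width $\rho$, centered at arbitrary points at time $t_1/2$. Since $(\tilde F-F)(u)$ is Lipschitz,
$$\operatorname{osc}(\tilde F-F)\le C(\rho+\nu+\rho^{-3}\sqrt{\mathcal M}).$$
Take $\rho=\mathcal M^{1/8}$. ∎

### 7.2 Theorem 2

We use the following properties of globally subanalytic sets [17]. They are closed under first-order definitions. They admit analytic cell decompositions, and their maps admit Whitney stratifications. Their functions of $\eta>0$ are bounded near zero by a power of $1/\eta$.

Two consequences are used repeatedly. A continuous subanalytic function on a compact set is Hölder continuous. If a subanalytic quantity becomes less than $\eta$ when a second parameter is small enough, then a power of $\eta$ is small enough.

Accordingly, $\eta\gg\varepsilon$ means $\varepsilon=\eta^q$, with $q$ large and chosen after all earlier exponents. The symbol $\delta^*$ denotes any bound $C\delta^\kappa$ with $\kappa>0$, and $p$ denotes a large exponent. We differentiate in one component of the control, again written $c$. The variable $x$ ranges over a large bounded interval.

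**Step 1: the linearized gray-box solution.** Apply Theorem 3 and a cell decomposition in the order $(c,t,x)$, and discard a closed null set of controls. There are then finitely many *exceptional times*, including $0$ and $T$. Between them lie finitely many disjoint analytic curves $x=\gamma(t,c)$, off which $\varphi$ is analytic and $u_x\ne0$.

On a curve put $\Phi=\varphi(t,\gamma,c)$. Call $k$ a *contact level* if it lies between the two traces of $u$ and
$$\Phi_t=k\gamma_t-F(k).\tag{7.1}$$
Both traces are contact levels. After adding exceptional times, $\Phi$ and the finitely many contact levels are analytic in $(t,c)$, and $u$ is continuous up to each side of each curve.

Let $\Sigma$ be the closure of the set of states $(z,k)$, where $k=u(z)$ off the curves and $k$ is a contact level on them. Set
$$W=\varphi_c\ \text{ off the curves},\qquad W=\Phi_c-k\gamma_c\ \text{ on them}.$$

*The function $W$ extends continuously to $\Sigma$. Above each $z$ it is affine in $(k,F(k))$. It is affine in $k$ alone if $t$ is nonexceptional or equals $T$.*

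To prove this, adjoin $c$ and $\varphi$ as coordinates. The form $d\varphi-k\,dx+F(k)\,dt-W\,dc$ vanishes on the sheets defining $\Sigma$. Take a Whitney stratification of the projection that forgets $k$, compatible with $t=0$ and $t=T$. Discard the critical values of $c$ on all strata.

A base stratum now has a tangent vector $V=\partial_c+\tau\partial_t+\omega\partial_x$, which lifts to every stratum above it. By Whitney's condition (a), any limit of normalized multiples of the form annihilates this lift. Thus $W$ stays bounded, and its only possible limit is
$$V\varphi-k\omega+\tau F(k).$$
One can take $\tau=0$ at nonexceptional times and at $t=0,T$. This proves the claim.

Lifting $\partial_x$ in the same way shows that, at each time, only finitely many points carry more than one level. The remaining controls form $\mathcal C_0$. All bounds below are uniform on its compact subsets.

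Near a curve, define on $\Sigma$
$$Y=W+k\gamma_c-\Phi_c,\qquad Z=F(k)-k\gamma_t+\Phi_t .$$
Both vanish above the curve. Off the curves, $D=\partial_t+F'(u)\partial_x$ annihilates $k$ and $W$, so
$$DY=k\gamma_{tc}-\Phi_{tc},\qquad DZ=\Phi_{tt}-k\gamma_{tt}.$$
We use these formulas above the curve too. There, differentiating (7.1) gives
$$DY=-k_c\,(\gamma_t-F'(k)),\qquad DZ=k_t\,(\gamma_t-F'(k)).$$

If $\gamma_t\ne F'(k)$, Oleinik's condition shows that $k$ is a trace. It cannot be constant on a time interval, because transversal characteristics would make $u$ constant on an open set. We may therefore assume that the exceptional times were chosen so that
$$DZ=0\ \Longrightarrow\ DY=0\qquad\text{above the curves.}\tag{7.2}$$

**Step 2: the twin's martingales.** Assume for now that $\tilde F$ is smooth and $\nu>0$. We may assume that $\delta$ is small. The standard viscosity estimate gives $\|\tilde\varphi-\varphi\|_\infty\le C\sqrt\delta$. With the bound on total variation, this gives $\sup_t\|\tilde u-u\|_{L^1}\le\delta^*$.

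Fix $(t,x)$ and solve
$$dx_r=-\tilde F'(\tilde u(z_r))\,dr+\sqrt{2\nu}\,dB_r,\qquad z_r=(t-r,x_r),\qquad x_0=x .$$
The processes $a_r=\tilde u(z_r)$ and $b_r=-\tilde\varphi_t(z_r)$ are bounded martingales. Moreover,
$$\tilde\varphi_c(t,x)=\mathbb E\,\varphi_c(0,x_t),\qquad d\tilde\varphi(z_r)=\tilde F(a_r)\,dr+a_r\,dx_r .\tag{7.3}$$
We have $b=\tilde F(a)-\nu\tilde u_x$, and the quadratic variation $2\nu\int\tilde u_x^2\,dr$ of $a$ has bounded mean. Therefore
$$\mathbb E\!\int|b_r-F(a_r)|\,dr\le\delta^*,\qquad\mathbb E\!\int|a_{r+h}-a_r|^2dr\le Ch .\tag{7.4}$$

**Step 3: the process stays near $\Sigma$.** We claim that
$$\mathbb E\int_0^t\operatorname{dist}\big((z_r,a_r),\Sigma\big)\,dr\le\delta^* .\tag{7.5}$$
This needs proof because the process could travel inside a thin spike of $\tilde u$.

Put $v_r=(x_r-x_{r+h})/h$. Let $\zeta$ be a cutoff on a square of size $\rho$, and let $k\ge k_0:=\sup u$ on that square. Put
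$$e=(\tilde u-k)_+,\qquad q=1_{\tilde u>k}\big(\tilde F(\tilde u)-\tilde F(k)\big).$$
Then $e_t+q_x=\nu e_{xx}-m$ with $m\ge0$. Testing with $\zeta$ gives $\iint\zeta m\le\rho^{-2}\delta^*$. Hence $A=\int_{-\infty}^x\zeta e$ satisfies
$$|A|\le\delta^*,\qquad\int\sup_x|A_t+\zeta q-\nu A_{xx}|\,dt\le\rho^{-2}\delta^* .$$
These bounds are uniform under smoothing of the entropy. Itô's formula thus bounds $\int\zeta(q\,dr+e\,dx_r)$ by $\rho^{-2}\delta^*$ on every time interval.

Freeze the coefficients on intervals of length $h$ and use (7.4):
$$\mathbb E\!\int\zeta(z_r)1_{a_r>k}\,|F(a_r)-F(k)-v_r(a_r-k)|\,dr\le C\rho^{-2}\big(\sqrt h+\delta^*/h\big).$$
At each point some derivative of $F$ of order at least two is nonzero. So for $a>k_0$,
$$\inf_v\int_{k_0}^a|F(a)-F(k)-v(a-k)|\,dk\ge(a-k_0)^p/C .$$
Integrate in $k$, repeat the argument from below, and sum over squares. With $\rho\gg h\gg\delta$, we find that $a_r$ lies, up to a mean error $\delta^*$, between the infimum and the supremum of $u$ within distance $C\rho$ of $z_r$.

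Now choose a new step $h$, with $\eta\gg h\gg\rho$. Outside a set of measure $C\eta$ for $dr\,d\mathbb P$, the following all hold:

- the time is at distance at least $\eta$ from the exceptional times;
- the preceding conclusion holds at both $r$ and $r+h$;
- by (7.3) and (7.4),
$$|a_{r+h}-a_r|+\Big|\frac{\varphi(z_r)-\varphi(z_{r+h})}h-a_rv_r+F(a_r)\Big|\le h^{1/4}.$$

Suppose such a state is farther than $\eta$ from $\Sigma$. Then $z_r$ and $z_{r+h}$ are both within $C\rho$ of the same curve, and $a_r$ lies between its traces. Thus $v_r$ is close to $\gamma_t$, and $a_r$ satisfies (7.1) up to an arbitrarily high power of $\eta$. This puts the state within $\eta$ of $\Sigma$, a contradiction. Hence (7.5) holds.

**Step 4: $W$ is almost conserved in mean.** Take new parameters
$$\eta\gg\varepsilon\gg R\gg\varepsilon'\gg h\gg\delta .$$
By averaging, choose a time grid of step $h$ on which the integrands of (7.5) and of the first estimate in (7.4) have mean at most $\delta^*$. Let $(z_i,k_i)\in\Sigma$ be nearest to the state at the $i$-th grid time.

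Up to errors $\delta^*$, both $k_i$ and $F(k_i)$ are martingales. Outside an event of probability $\delta^*$, we have $|z_{i+1}-z_i|\le Ch$. These errors are smaller than any prescribed power of $h$, and we omit them. Write $\mathbb E_i$ for conditional expectation and $\Delta$ for the increment over one step.

While crossing the $\eta$-neighborhood of an exceptional time, the path stays in a ball of radius $C\eta$. Above this ball, $W$ differs by $o(1)$ from an affine function of $(k,F(k))$ with bounded coefficients. This follows from Step 1 and compactness. The best such error is subanalytic in $\eta$, so it is at most $\eta^*$. Thus each crossing changes $\mathbb EW$ by at most $\eta^*$.

Divide the remaining time into at most $\eta^{-p}$ blocks. Make them so short that during a block the path can approach only one curve, which is known at the start. It suffices to show that the change of $\mathbb EW$ in a block is *negligible*, meaning less than any prescribed power of $\eta$.

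Let $H(z)$ be smooth and vanish near the curve. Suppose its derivatives, and the inverse distance from its support to the curve, are bounded by powers of $1/\varepsilon'$. On the support of $H$, the pair $(t,u)$ gives local coordinates, and $u(z_i)=k_i$ is a martingale. Taylor's formula gives
$$\mathbb E_i\Delta H=-h\,DH+O(h^{3/2}).\tag{7.6}$$
The same formula holds on all of $\Sigma$ for functions that are affine in $(k,F(k))$ with coefficients smooth in $t$. Examples are $Z$, $DZ$ and $Y-W$.

Let $S_\varepsilon$ be a smooth truncation with $S_\varepsilon(y)=y$ for $|y|\le\varepsilon$, $|S_\varepsilon|\le2\varepsilon$ and $0\le S_\varepsilon'\le1$. Put $U=S_\varepsilon(Z)$. Formula (7.6) applies to $Z$ and to $Z-U$, so
$$\mathbb E_i\Delta U=-hS_\varepsilon'(Z)\,DZ+O(h^{3/2}).$$
Summing $\Delta(U^2)$ gives $\sum\mathbb E(\Delta U)^2\le\eta^{-p}\varepsilon$. Also $\sum\mathbb E(\Delta DZ)^2\le\eta^{-p}$. Now sum $\Delta(U\,DZ)$ and use the Cauchy–Schwarz inequality:
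$$\mathbb E\sum h\,S_\varepsilon'(Z)(DZ)^2\le\eta^{-p}\sqrt\varepsilon .$$

Within distance $R$ of the curve we have $S_\varepsilon'(Z)=1$. For any prescribed $q$, (7.2) also gives $|DY|\le\eta^q+\eta^{-p}(DZ)^2$ there, with $p$ depending on $q$ but not on $\varepsilon$. Therefore
$$\mathbb E\sum h\,1_{\operatorname{dist}(z_i,\gamma)\le R}\,|DY|\quad\text{is negligible.}\tag{7.7}$$

Let $\chi$ be a cutoff at scale $R$, equal to one near the curve and supported within distance $R$ of it. The function $H=Y-\chi S_{\varepsilon'}(Y)$ vanishes near the curve, and
$$|H-Y|\le2\varepsilon',\qquad|DH-DY|\le\chi|DY|+\eta^{-p}\varepsilon'/R .$$
By (7.6) and (7.7), the change of $\mathbb EY$ in the block equals $-\mathbb E\sum h\,DY$ up to a negligible error. The change of $\mathbb E(Y-W)$ is the same. Hence that of $\mathbb EW$ is negligible.

At time zero, $W=\varphi_c$. By (7.3), we conclude that
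$$|\tilde\varphi_c(t,x)-\mathbb EW(z_1,k_1)|\le\eta^*,\qquad|\tilde u(t,x)-\mathbb Ek_1|\le\delta^*,\tag{7.8}$$
where the first grid point $z_1$ is within $Ch$ of $(t,x)$.

**Step 5: the objective.** Let $t$ equal $T$ or be at distance at least $\eta$ from the exceptional times. Fill each vertical fiber of $\Sigma$ at time $t$ to a segment, and extend $W$ affinely in $k$. The result is Hölder continuous. It is therefore within $\eta$ of a smooth function $\overline W(x,k)$ on the plane with $\|\overline W\|_{C^1}\le\eta^{-p}$.

Above a ball of radius $Ch$, all states are close to one such segment or point. There $W$ is affine in $k$, so (7.8) gives
$$|\tilde\varphi_c(t,x)-\overline W(x,\tilde u(t,x))|\le\eta^* .$$

Use a periodic partition of unity to regard $g$ as compactly supported in $x\in\mathbb R$. Since $\tilde u_c=\partial_x\tilde\varphi_c$ and $\tilde u$ has bounded variation,
$$\int g_u(x,\tilde u)\,\tilde u_c\,dx=-\int\overline W(x,\tilde u)\,d\big[g_u(x,\tilde u)\big]+O(\eta^*).$$
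By Green's theorem, the last integral is a Lipschitz function of $\tilde u\in L^1$, with constant $\eta^{-p}$.

The same argument treats $f$. The omitted times contribute $O(\eta)$, because $\|\tilde u_c\|_{L^1}\le C$. The explicit $c$-derivatives of $f$ and $g$ are controlled by $\|\tilde u-u\|_{L^1}$.

Thus any two smooth viscous twins with model error at most $\delta$ have gradients within $\delta^*$ of each other. In particular, the gradients of the twins $(F,\nu)$ converge locally uniformly as $\nu\to0$. So $\xi$ is $C^1$ on $\mathcal C_0$, and the estimate holds for smooth viscous twins.

For a general twin, smooth the flux and add a vanishing viscosity. In the limit, $\tilde\xi-\xi$ is Lipschitz with constant $C(\delta+r)^\kappa$ on the ball of radius $r$ about $c$. Let $r\to0$. ∎

### 7.3 Theorem 3

The plan is to show that the characteristic lines of $u$ form finitely many subanalytic families.

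Restrict $c$ to a rational box, and $F$ to a compact rational interval containing the range. A *zone* is a maximal interval on which $F$ is convex or concave. A level is *special* if its point on the graph of $F$ lies on a double tangent, or on a tangent at a zero of $F''$. There are finitely many special levels.

The reflections $x\to-x$ and $u\to-u$ let us state results only for increasing pieces and for maxima.

To a point $z$ associate the *plane*
$$P_z(k)=\varphi(z)-kx+tF(k).$$
Its *jet* at $k$ is $(k,P_z(k),P_z'(k))$. The *jets of $u$* are those with $k=u(t,x\pm)$. They are constant along characteristics.

**Step 1: monotone pieces.** We use these classical facts about BV solutions [20].

- Comparison holds in cones of speed $L$.
- The number $N(t)$ of monotone pieces is nonincreasing and right-continuous.
- At almost every time, all jumps satisfy the Rankine–Hugoniot and Oleinik conditions.
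- Along a Lipschitz curve, $\dot\varphi=u_\pm\dot x-F(u_\pm)$ almost everywhere.

Call an interval *admissible* if $F$ lies on or above its chord there. This is Oleinik's condition for an upward jump.

Let $\chi\ge0$ be smooth. A shock of speed $\sigma$ contributes $\int_{u_-}^{u_+}\chi'(F'-\sigma)\,dk$ to $\frac d{dt}\int\chi(u)\,dx$. Integrate by parts and use $F'(u_+)\le\sigma\le F'(u_-)$. This gives
$$|\{u(t,\cdot)\in E\}|\le|\{u_0\in E\}|+Ct|E|\tag{7.9}$$
for Borel sets $E$. For almost every $c$, null sets of levels therefore have null preimages at every time. This proves the second assertion of the theorem.

Consider a time interval on which $N$ is constant. An increasing piece of the completed graph of $u$ is the graph of a continuous nondecreasing function $x=X(t,k)$, with $\alpha(t)\le k\le\beta(t)$.

The pieces can be followed in time. Choose sample points near the extrema. By $L^1$ continuity, nearly the same values are taken nearby at nearby times. Since $N$ is constant, each intermediate level is crossed exactly once between consecutive sample points.

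Local comparison then shows that $\alpha$ is nondecreasing, $\beta$ is nonincreasing, and both are right-continuous. It also shows that $X$ is $L$-Lipschitz in $t$. So is the position of each extremum, since it lies between the two adjacent functions $X$.

Put $\Psi(t,k)=P_{(t,X(t,k))}(k)$. This is the minimum of $P_z(k)$ over the piece, and $\Psi-tF$ is concave in $k$ with derivative $-X$. Call $k$ *free* if it belongs to no jump of the piece. For almost every $t$, the derivative $\Psi_t$ is zero if $k$ is free, and otherwise equals the height of $F(k)$ above the chord of the jump. In particular $\Psi_t\ge0$.

**(C)** *A maximal interval of levels of the piece that arrives at one point as $s\uparrow t$ is admissible.*

Indeed, on this interval $\Psi(t-,\cdot)-\Psi(s,\cdot)$ is nonnegative and equals $(t-s)F$ plus a convex function. At the endpoints it is $o(t-s)$, because earlier jumps extend beyond them by $o(1)$. Bound the convex function by its chord and divide by $t-s$.

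**Step 2: the origin of characteristics.** Call $k$ *typical* if it is not special and is free at almost every time at which $\Psi_t(\cdot,k)=0$. Almost every level is typical, by Fubini's theorem. We may exclude further countable sets of levels. By (7.9), typical free jets are dense among the jets of $u$ at each time.

Let $N$ be constant on $[t_0,t]$, and let $k$ be typical and free at time $t$. Let $e\ge t_0$ be the least time such that $\Psi(\cdot,k)$ is constant on $[e,t]$. Since $\Psi$ is monotone in time, the jet at $k$ is constant on $[e,t]$. We claim:

**(a)** *$F\ge\ell_k$ on any jump containing $k$ at a time in $[e,t)$.*

**(b)** *If $e>t_0$, then $k$ is in a jump at time $e$. Moreover, some $m\in[\alpha(e-),\alpha(e)]\cup[\beta(e),\beta(e-)]$ arrives at the same point and satisfies $F(m)\le\ell_k(m)$.*

In case (b) we say that $k$ is *emitted* at time $e$.

Along the characteristic, the plane changes at the rate $F-\ell_k$. It stays above the nondecreasing function $\Psi$, and equals $\Psi$ on a jump containing $k$. This proves (a).

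For (b), take $s<e\le t'$ close together, with $k$ free at $t'$. Let $Q$ be the plane at $(t',X(t',k))$. Near this point, $\varphi(s,\cdot)$ lies below the convex function obtained by extending it from the piece with slopes $\alpha(s)$ and $\beta(s)$. Here we use that a piece adjacent to a jump has positive length.

For convex data, Hopf's formula [21] gives the solution as the supremum of the affine solutions that start below the data. By comparison, there is $k'\in[\alpha(s),\beta(s)]$ with $\Psi(s,k')\ge Q(k')$. But $\Psi(s,\cdot)<Q$ on $[\alpha(t'),\beta(t')]$, so $k'$ lies outside that interval.

If $k$ were free at $e$, only slopes near $k$ would be needed, which is a contradiction. So $k$ is in a jump at time $e$, with plane $P$. Letting $s\uparrow e$ gives
$$P(k')\ge\Psi(e-,k')\ge P(k')+(t'-e)(F-\ell_k)(k').$$
Now let $t'\downarrow e$ to obtain (b).

Call a level *compressive* if the piece is increasing and $F$ is concave there, or decreasing and $F$ is convex there. By (a) and (b), a typical free compressive level has been free since $t_0$. When $N$ drops, $u$ is locally the limit of a single piece, except at finitely many points. Hence:

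**(P)** *All compressive jets of $u$ are limits of compressive jets of $u_0$.*

**Step 3: tame curves.** Fix a countable collection of globally subanalytic sets containing the graphs of $F$ and $\varphi(0,\cdot,\cdot)$. *Definable* means first-order definable from these sets and the field operations, without real parameters.

We use Pawłucki's theorem [18]. If $h(c,r)$ is bounded and globally subanalytic for small $r>0$, then outside a nowhere dense subanalytic set of $c$, some $h(c,r^n)$ extends analytically across $r=0$.

Call $c$ *generic* if it avoids these exceptional sets for all definable $h$, and avoids all definable sets with empty interior. Almost every $c$ is generic. A definable property that holds at a generic $c$ holds nearby.

Fix a generic $c$. Call an object *tame* if it is the fiber at $c$ of a definable family. Every nonempty tame set contains a tame point.

Integrating Puiseux series shows that the antiderivative of a bounded tame function belongs to a family that is subanalytic over a rational box around $c$. Add all such families to the collection, and repeat countably often. We may thus assume that tame functions are closed under this integration, and likewise under exponentiation of bounded functions.

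A *tame curve* is a finite union of closures of arcs $\{(k,\psi(k),\psi'(k))\}$, with $\psi$ tame. We truncate these to a fixed large box. A plane *touches* the curve at $k$ if its jet at $k$ belongs to the curve. Along a piecewise $C^1$ tame path of touching pairs $(P,k)$, the chain rule gives
$$\dot P(k)=0.\tag{7.10}$$
Since $\dot P$ is affine in $(k,F(k))$, only finitely many planes touch at three levels whose points on the graph of $F$ are not collinear. Call these planes *tritangent*.

Let $\mathrm H(t)$ be the statement that one tame curve contains all jets of $u$ up to time $t$, for bounded $x$.

If $\mathrm H(t)$ holds for a rational $t$, then $\varphi$ is subanalytic up to time $t$ for controls near $c$. Indeed, by (7.10), for each $z$ only finitely many values of $\varphi(z)$ give a touching plane. A continuous selection among them is tame, by cell decomposition. Being the viscosity solution with the prescribed data and periodicity is a definable property, so it persists near $c$.

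It remains to prove $\mathrm H(t)$ for all $t$. It holds for small $t$, by characteristics.

**Step 4: two excluded configurations.** Assume $\mathrm H(t)$ for all $t<t^*$. Suppose $(s_n,y_n)$ and $(s_n,y_n')$ tend to $z^*=(t^*,x^*)$, with $s_n<t^*$ and $y_n<y_n'$. Suppose the jets near these points lie on two fixed tame arcs $\psi_-$ and $\psi_+$, with levels tending to $a<b$. Let $\sigma$ be the slope of the chord over $[a,b]$, and put $X_\pm=tF'-\psi_\pm'$. Then neither of the following occurs.

**(i)** The right points are on a decreasing piece, $F'(b)=\sigma$, and $\partial_kX_+(t^*,k)\to0$ as $k\to b$.

**(ii)** Both sequences are on decreasing pieces, $a$ and $b$ are special, and $F'(b)\le\sigma\le F'(a)$.

By (A2), there is $\mu>0$ such that raising $c_1$ by a small $\varepsilon$ puts the data above their translates by $\pm\mu\varepsilon$. By comparison, the same is true of the solution. So $w=\varphi_{c_1}$ satisfies
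$$w(s_n,y_n')-w(s_n,y_n)\ge\mu\,|u(s_n,y_n')-u(s_n,y_n)| .$$

Move the points slightly to rational points where $u$ is smooth and $u_x\neq0$. Their jets stay on the same arcs for nearby controls. Differentiation gives $w=\partial_{c_1}\psi_\pm$ and $\partial_{c_1}X_\pm=-u_{c_1}/u_x$. The latter is nonnegative on a decreasing piece.

The touching relations at $z^*$, together with the equalities in (i) or (ii), are definable conditions. By genericity they have a $C^1$ continuation in $c_1$. Let $(\tau,\omega)$ be the resulting velocity of $z^*$. Differentiate the touching relations, using Pawłucki's theorem at the ends of arcs:
$$-(b-a)(\omega-\sigma\tau)\ge\mu(b-a),\qquad\omega-F'(b)\tau=\lim\big(\partial_{c_1}X_++\dot b\,\partial_kX_+\big).$$
In both cases the last term vanishes, so $\omega-F'(b)\tau\ge0$. In case (ii) also $\omega-F'(a)\tau\ge0$. Either way $\omega-\sigma\tau\ge0$, which contradicts the first inequality.

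**Step 5: the induction in time.** Assume $\mathrm H(t)$ for $t<t^*$. We show that the jets lie on a tame curve during a short interval $I$, in two successive cases:

- the *past case* $I=[t_0,t^*)$, which gives $\mathrm H(t^*)$ by closure;
- the *future case* $I=[t_0,t_1)$ with $t_0=t^*$.

Together they give $\mathrm H(t)$ for all $t$. We shorten $I$ finitely many times, starting with $N$ constant on $I$. A star denotes a limit at $t^*$ within $I$. By compactness we may work near one point $z^*$, and ignore the extrema that do not tend to it.

Let $\mathcal K_0$ be a curve for $\mathrm H(t_0)$, enlarged by all jets of its tritangent planes. The plane of a nonadmissible jump at $t_0$ is tritangent. For otherwise all limiting values of $u$ from earlier times would be collinear on the graph of $F$, and (C) would make the jump admissible. By (a), $\mathcal K_0$ therefore contains all typical jets with $e=t_0$.

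Shorten $I$ so that, for each maximum, $F$ has one type of convexity just below all the values $\beta(s)$. Do the same above the minima. At each extremum exactly one adjacent piece is then compressive. Treat the other piece first. This ordering has no cycles, since the pieces near $z^*$ form a finite chain.

By this ordering and (P), when we treat a piece, the jets of its neighbors next to the shared extrema already lie on tame curves. Call these the *neighbor curves*.

**Step 6: the extremal values are continuous on $I$.** We prove this for an extremum when treating its noncompressive piece. So consider a maximum at $x(s)$, with $\beta(I)$ in a convex zone $J$. Suppose that jumps of $\beta$ accumulate at $t^*$, and take two jump times $e<e'$ near $t^*$.

The levels lost at such a time arrive at one point. By (C), the left piece then has a jump at its top, extending below $J$ or down to $\alpha$. So the right piece has no jump there.

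Put $k_1(s)=u(s,x(s)+)$. By Step 2, $\beta(e')\le k_1(s)\le\beta(s)$ on $[e,e']$. By (P),
$$x(s)=X^0(s,k_1(s)),\qquad X^0(s,k)=y(k)+sF'(k),$$
where $y$ is one decreasing branch of $u_0^{-1}$ near $x^*-t^*F'(\beta^*)$.

After shortening $I$, the focusing time $-y'/F''$ is either strictly monotone on these levels, or equal to a constant outside the interior of $I$. Surviving levels satisfy $X_k^0\le0$. That condition defines an interval on which $X^0(s,\cdot)$ is injective. Hence $k_1$ is continuous.

The difference $\beta-k_1$ is zero at $e$ and positive just before $e'$. Let $s_1$ be its last zero before $e'$. On $(s_1,e')$, wherever $X^0_k\neq0$, the Rankine–Hugoniot condition gives
$$|X_k^0\,\dot k_1|\le C(\beta-k_1).$$
Since $\beta$ is nonincreasing, Gronwall's inequality forces $X_k^0=0$ at $(s_1,k_1(s_1))$. In the limit, $X_k^0(t^*,k)\to0$ as $k\to\beta^*$. As $u_0$ is Lipschitz, this implies $F''(\beta^*)\ne0$.

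During $(s_1,e')$ the left piece has typical free levels near its top. All of them were at one point at time $e$. Their characteristics diverge, so at most one of them started before $e$. Apply (b) to another.

Strict convexity rules out $m$ at the top, so $m$ is at the bottom. In the limit, (a) and (b) show that the piece collapses at $z^*$, that $\alpha^*<\beta^*$, and that its chord has slope $F'(\beta^*)$.

This is configuration (i). In the past case, use the lower neighbor curve and the branch $y$. In the future case, approximate the two sides of the jump at $t^*$ from earlier times, using $\mathrm H(t^*)$ and (P).

The contradiction proves continuity after shortening $I$. By (C), all jumps near $z^*$ at times $s>t_0$ are now admissible.

**Step 7: emitted jets.** By (a) and (b), the tangent at an emitted level passes through the graph of $F$ at $\alpha(e)$ or $\beta(e)$. A *source* is a pair consisting of that extremum and the convex zone $J$ of the emitted level. Shorten $I$ so that every remaining source emits arbitrarily close to $t^*$.

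Consider a source $S$ at the maximum. It emits the level $A(\beta)\in J$ whose tangent passes through $(\beta,F(\beta))$. For short $I$ and $\beta\ne\beta^*$, we have $F>\ell_A$ on $(A,\beta)$, and
$$F''(A)(\beta-A)\,dA=\big(F'(\beta)-F'(A)\big)\,d\beta$$
shows that $A$ is strictly decreasing in $\beta$. Write $A(s)=A(\beta(s))$, $a_S=A(\beta^*)$ and $L_S=\ell_{a_S}$. Let $P_s$ be the plane at the maximum.

Call $s$ *good* if the top jump is exactly $[A(s),\beta(s)]$. Given an emission time $e$, let $s_0\in[t_0,e]$ be least such that almost every $s\in[s_0,e]$ is good.

On $[s_0,e]$ we have $\dot P_s=F-\ell_{A(s)}$. The jet of $P_s$ at $\beta(s)$ moves continuously along the neighbor curve, so it follows one of finitely many tame $C^1$ functions $\psi$. Consequently $E(A(s))=P_s(A(s))$ solves the linear equation
$$E'(k)=\frac{\psi(A^{-1}(k))-E(k)}{A^{-1}(k)-k},\tag{7.11}$$
and the emitted jet is a jet of this solution. We show that only finitely many solutions occur.

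At $s_0$ the top jump contains $A(s_0)$, and $F\ge\ell_{A(s_0)}$ on it. This is (a) if $s_0=e$. Otherwise it follows by differentiating $P_s\ge\Psi(s_0,\cdot)$ at $s=s_0$.

If the jump is not admissible, then $s_0=t_0$, and $P_{s_0}$ touches $\mathcal K_0$ at $A(s_0)$. If it is admissible, its chord is $\ell_{A(s_0)}$. Let $m$ be its lower end. There are three cases.

1. *$s_0=t_0$ or $m=\alpha(s_0)$.* The jet at $m$ lies on $\mathcal K_0$ or on a neighbor curve.

2. *Otherwise, $m=A(s_0)$.* Take times $s\uparrow s_0$ that are not good. A jump covering the levels just above $A(s)$ would have its lower end in $J$, at or below $A(s)$. Admissibility would force it to be $[A(s),\beta(s)]$. So typical free levels accumulate at $A(s)$ from above.

   The source $S$ has emitted only levels at most $A(s)$. A source $S'$ at the minimum, in the same zone, emits only near $a_{S'}$. If $a_{S'}=a_S$, it emits on the opposite side of that level from $A(s)$. These jets therefore lie on $\mathcal K_0$, and so does their limit at $m$.

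3. *Otherwise, $m<A(s_0)$.* Then $m$ is below $J$. Its jet lies on $\mathcal K_0$, or is a limit of jets emitted by another source $S'$. In the latter case we say that $S$ *depends on* $S'$.

Step 8 shows that dependence has no cycles. By induction over the sources, $P_{s_0}$ thus touches an already known tame curve at a level $m\ne\beta$ on the line $\ell_{A(\beta)}$. It also touches $\psi$ at $\beta$.

The triples $(P,\beta,m)$ with these two properties form a tame set. Along a path in this set, (7.10) makes $\dot P$ vanish at two points of the line, and hence at $A(\beta)$. So each of the finitely many components determines a single solution of (7.11), passing through a tame point.

These solutions are tame, by the integrating factor formula, wherever $A^{-1}(k)\ne k$. Equality can occur only at an endpoint $k_*$ that is an inflection point. With $r=|k-k_*|$, the equation there reads
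$$rE_r=\lambda(r)\,(E-\psi\circ A^{-1}),\qquad0<\lambda(0)<1 .$$
The homogeneous solution behaves like $r^{\lambda(0)}$. The nonconstant Puiseux terms of $\psi\circ A^{-1}$ have exponents at least one. Termwise integration therefore gives one solution that is a convergent Puiseux series, analytically in $c$. We include these families in the collection of Step 3. All other solutions have unbounded slope, and leave our box before reaching $k_*$.

Thus all jets emitted by $S$ lie on a tame curve.

**Step 8: dependence has no cycles.** Keep only the dependences that occur for arbitrarily short $I$. If a top source $S$ depends on $S'$, then in the limit
$$a_{S'}<a_S,\qquad F(a_{S'})=L_S(a_{S'}),\qquad F\ge L_S\ \text{ on }[a_{S'},\beta^*].$$
The symmetric statement holds for bottom sources. A cycle must therefore contain both kinds. Consecutive sources of the same kind have the same line.

Suppose a top source $S$ leads, through bottom sources with line $L'$, to a top source $S''$. The point of the graph at $a_{S''}$ lies on $L'$, and on or above $L_S$. If it lies on $L_S$, then $L'=L_S$. Otherwise $L_{S''}$ has a strictly smaller slope than $L_S$, since both lines meet the graph at $\beta^*$.

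In a cycle the first alternative must occur. Then $L_S$ is a double tangent meeting the graph at $\alpha^*$ and $\beta^*$, and $F\ge L_S$ between them.

In the future case, $A(s_0)>a_S$ for $s_0>t_0$. Hence $\ell_{A(s_0)}<L_S\le F$ on $[\alpha^*,a_S]$. Case 3 of Step 7 cannot occur, so $S$ depends on nothing.

In the past case, $\alpha^*$ and $\beta^*$ are special, and $F'(\beta^*)\le\sigma\le F'(\alpha^*)$, where $\sigma$ is the slope of $L_S$. At every time near $t^*$, the right neighbor has free levels in $(\beta^*,\beta(s))$. To see this, there are two possibilities.

- If the neighbor is compressive, it has such levels at later emission times, and they were free earlier.
- If our piece is compressive, its top jump covers $[\beta^*,\beta]$ at an emission time. Those levels never become free again, so the neighbor has no top jump afterwards.

The same holds for the left neighbor. All these points tend to $z^*$, and their jets lie on the neighbor curves. This is configuration (ii), which was excluded.

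There are thus no cycles. Step 7 applies to every source, and Step 5 gives $\mathrm H(t)$ for all $t$. ∎
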